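\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exact entropy covariance of arbitrary subsystems\\ of random fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint fluctuations of the von Neumann entropies of different subsystems of a uniformly random pure fermionic Gaussian state of $N$ modes, without a particle number constraint. The main result is an exact formula for the covariance of any two subsystems, of any dimensions and in any relative position. It is a series of Jacobi polynomials of the principal angles with explicit rational coefficients, and the known variance is the case of two identical subsystems. For nested subsystems of at most $N/2$ modes, we reduce the series to polygamma functions and a single finite sum. For sets of modes of size proportional to $N$, we prove a joint Gaussian limit with an explicit covariance. As an application, for even $N\to\infty$, the most and the least entangled splits of the modes into two equal sets deviate from the mean by $\pm(E_*+o(1))\sqrt N$, where $E_*$ is a limit of Parisi ground state energies.
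\end{abstract}

\section{Introduction}\label{sec:intr}
Entanglement is a property of a quantum state together with a division of the system into two parts. A many-body system can be divided in many ways, and quantities such as mutual information and conditional entropy compare the entropies of several divisions of one state. For a random state, their fluctuations depend on how these entropies are correlated.

Exact results on random states have mostly concerned one fixed division. Over the Hilbert-Schmidt ensemble they range from the mean~\cite{Page} to higher cumulants~\cite{HW25}. Over the fermionic Gaussian ensemble, Bianchi, Hackl, and Kieburg~\cite{BHK} found the mean entropy and the limiting variance. Huang and Wei~\cite{HW22} computed the exact variance for equal subsystem dimensions and conjectured the general formula. They later proved it, together with its analogue for a fixed particle number~\cite{HW23}, and computed the mean capacity~\cite{HW23b}. The mean mutual information of mixed Gaussian states was obtained in~\cite{HKM}. All of these results use the spectrum of one subsystem at a time. In this work, we extend the exact variance to the exact covariance of two arbitrary subsystems.

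The model is as follows. A uniformly random pure Gaussian state of $N\geq2$ fermionic modes has the covariance matrix
\begin{equation}
\Omega=O\left(\mathrm I_N\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\right)O^{T},
\end{equation}
where $O$ is Haar distributed on $\mathrm O(2N)$. A subsystem of $m$ modes is a $2m$-dimensional subspace $A$ of $\mathbb R^{2N}$, with orthogonal projection $\Pi_A$. In particular, a \emph{set of modes} $A\subset\{1,\dots,N\}$ defines a coordinate subspace, denoted by the same letter. The compression $\Omega_A$ of $\Omega$ to $A$ has eigenvalues $\pm\imath x_1,\dots,\pm\imath x_m$ with $x_i\in[0,1]$, and the von Neumann entropy is
\begin{equation}
S_A=-\sum_{i=1}^m v(x_i),\qquad v(x)=\frac{1-x}2\ln\frac{1-x}2+\frac{1+x}2\ln\frac{1+x}2 .
\end{equation}
If $m\leq N/2$, the values $x_i$ of $A^\perp$ are those of $A$ together with $N-2m$ ones. Hence $S_A=S_{A^\perp}$, and it suffices to consider subsystems of at most $N/2$ modes. For these, the density of $x_1,\dots,x_m$ is proportional to~\cite{BHK}
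\begin{equation}\label{eq:dens}
\prod_{i<j}\left(x_i^2-x_j^2\right)^2\prod_{i=1}^m\left(1-x_i^2\right)^{N-2m}.
\end{equation}
Let $n=N-m$, and let $\psi_0$ and $\psi_1$ be the digamma and trigamma functions. The variance, established in~\cite[proposition~1]{HW22} for $m=n$ and in~\cite{HW23} for $m\leq n$, is
\begin{align}\label{eq:var}
\mathbb V[S_A]={}&\left(\frac12-N\right)\psi_1(2N)+\left(n-\frac12\right)\psi_1(2n)+\left(\frac{m(N+m-1)}{2N-1}-\frac18\right)\psi_1(N)\nonumber\\
&+\frac{\psi_1(n)}8-\frac{\psi_0(2N)-\psi_0(2n)}2 .
\end{align}

We now consider two subsystems $A$ and $B$ of $m$ and $m'$ modes, where
\begin{equation}\label{eq:dims}
1\leq m\leq m'\leq N/2,\qquad a=N-2m,\qquad b=N-2m'.
\end{equation}
Their relative position is described by the eigenvalues $y=(y_1,\dots,y_{2m})$ of $\Pi_A\Pi_B\Pi_A$ on $A$, which are the squared cosines of the principal angles. For two sets of modes, $y$ consists of $2|A\cap B|$ ones and otherwise zeros. If $B$ is uniformly random, the density of $y$ on $[0,1]^{2m}$ is proportional to~\cite{JC}
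\begin{equation}\label{eq:angles}
\prod_{i<j}|y_i-y_j|\prod_{i=1}^{2m}y_i^{m'-m-\frac12}(1-y_i)^{N-m-m'-\frac12}.
\end{equation}
For partitions, not necessarily of the same size, write $\kappa\leq\mu$ if $\kappa_1+\dots+\kappa_i\leq\mu_1+\dots+\mu_i$ for all $i$. For $\mu$ with at most $2m$ parts, let $P_\mu(y)$ be the Jacobi polynomial of James and Constantine~\cite{JC}. Up to normalization, it is the monomial symmetric polynomial $\mathrm m_\mu$ minus its orthogonal projection, with respect to~\eqref{eq:angles}, onto the span of the $\mathrm m_\kappa$ with $\kappa<\mu$.

Our sums run over the index set
\begin{equation}
\mathcal I=\{(u,w):\ u=a,a+2,\dots,N-2,\quad w=N,N+2,N+4,\dots\}.
\end{equation}
Throughout the paper we write
\begin{gather}
\epsilon_u=u(u+1),\qquad G_a(u)=\prod_{c=0}^{a-1}(\epsilon_u-\epsilon_c),\qquad r_a=r_a(u,w)=\frac{G_a(u)}{G_a(w)},\\
\Delta=\epsilon_w-\epsilon_u,\qquad \Lambda=\epsilon_w+\epsilon_u,\\
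Z=\Delta^2-2\Lambda=\left((w-u)^2-1\right)\left((w+u+1)^2-1\right).
\end{gather}
Note that $G_a(u)=(u+a)!/(u-a)!$ for $u\geq a$, while $G_a(u)=0$ for integers $-a\leq u<a$. Finally, we set
\begin{equation}
\Phi_{uw}(y)=\frac{P_\mu(y)}{P_\mu(1,\dots,1)},\qquad \mu=\left(\frac{w-N+2}2,\frac{w-N+2}2,1^{N-2-u}\right).
\end{equation}
The proof will show that the denominator is nonzero. The main result is the following.

\begin{proposition}\label{prop1}
For any two subsystems $A$ and $B$ of dimensions~\eqref{eq:dims}, in any relative position $y$,
\begin{equation}\label{eq:cov}
\Cov[S_A,S_B]=\sum_{(u,w)\in\mathcal I}\frac{4(2u+1)(2w+1)(\Lambda+a\Delta)(\Lambda+b\Delta)}{\Delta^2Z^2}\,r_a(u,w)\,\Phi_{uw}(y),
\end{equation}
and the series converges absolutely. If $A\subset B$, then $\Phi_{uw}=1$. If $A\perp B$, then $\Phi_{uw}=r_b(u,w)$.
\end{proposition}

The proof is given in section~\ref{sec:cov}. The choice $B=A$ gives a series for the variance~\eqref{eq:var}. For nested or orthogonal subsystems, every term of~\eqref{eq:cov} is a positive rational number, so the two entropies are positively correlated. These two cases already give the exact variance of the mutual information $S_A+S_B-S_{A\oplus B}$ of any two orthogonal subsystems. Indeed, once a subsystem of more than $N/2$ modes is replaced by its complement, any two of the three subsystems are nested or orthogonal.

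In the nested case, the series can be summed.

\begin{proposition}\label{prop2}
For $A\subset B$ with $1\leq m<m'\leq N/2$,
\begin{equation}\label{eq:nested}
\Cov[S_A,S_B]=\mathbb V[S_A]-2(m'-m)\,Y,
\end{equation}
where $\mathbb V[S_A]$ is given by~\eqref{eq:var}, and
\begin{align}
Y={}&\sum_{p=a+1}^{N-1}\left(\frac{\psi_0(N)-\psi_0(p)}{4(N-p)(N+p-1)}-(-1)^{p-a}\eta_p\right)-\frac{4N-2a-3}{8(2N-1)}\psi_1(N)-\frac{\psi_1(a+1)}8,\label{eq:Y}\\
\eta_p={}&\frac{a\left(\psi_0(p+1)-\psi_0(a+1)\right)}{2(p^2-a^2)}+\frac1{4p(p+a)}.
\end{align}
The number $Y$ is positive and does not depend on $m'$.
\end{proposition}

The proof is given in section~\ref{sec:nested}. Thus, as $B$ grows from $A$ to half of the system, the covariance decreases exactly linearly. For example, $N=4$ and $m=1$ give $Y=17/36-\pi^2/21\approx0.002241$.

We next turn to large systems, where the Jacobi polynomials in~\eqref{eq:cov} are replaced by powers of one overlap parameter. For $f,f'\in(0,1/2]$ and $|z|\leq1$, let
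\begin{equation}
\xi_{f,f'}(z)=\frac14\sum_{k=1}^\infty\frac{(1+2k(1-2f))(1+2k(1-2f'))}{k(4k^2-1)^2}\,z^{2k}.
\end{equation}

\begin{proposition}\label{prop3}
Fix $l\geq1$. For each $N$, let $A_1,\dots,A_l$ be sets of at most $N/2$ modes, and suppose that $|A_i|/N\to f_i\in(0,1/2]$ and $|A_i\cap A_j|/N\to q_{ij}$ as $N\to\infty$. Then
\begin{equation}\label{eq:limcov}
\lim_{N\to\infty}\Cov[S_{A_i},S_{A_j}]=\xi_{f_i,f_j}\left(\frac{q_{ij}-f_if_j}{(1-f_i)(1-f_j)}\right),
\end{equation}
and $(S_{A_i}-\E[S_{A_i}])_{i=1}^l$ converges in distribution to the centered Gaussian vector with this covariance.
\end{proposition}

For equal subsystem dimensions, write $\xi=\xi_{1/2,1/2}$. One has
\begin{equation}\label{eq:xi1}
\xi(1)=\frac38-\frac{\ln2}2,\qquad \xi'(1)=\frac{\pi^2-8}{32}.
\end{equation}
These are the limits of the two statistics computed in~\cite{HW22} for $m=n$, namely the variance and the mean capacity divided by $2N$.

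The whole function $\xi$ determines how far the entropy can be moved by choosing the split. Let $\zeta$ be a nonzero even polynomial with nonnegative coefficients and $\zeta(0)=0$. Its Parisi ground state energy~\cite{AC} is
\begin{equation}
\mathcal P(\zeta)=\inf_\gamma\left(\Xi_\gamma(0,0)-\frac12\int_0^1t\,\zeta''(t)\gamma(t)\dd t\right).
\end{equation}
The infimum is over nonnegative, nondecreasing, right-continuous, integrable functions $\gamma$ on $[0,1)$. The function $\Xi_\gamma(t,x)$ solves $\partial_t\Xi=-\frac12\zeta''(t)\left(\partial_x^2\Xi+\gamma(t)(\partial_x\Xi)^2\right)$ with $\Xi(1,x)=|x|$. We denote by $\xi_L$ the Taylor polynomial of $\xi$ of degree $2L$.

\begin{proposition}\label{prop4}
The limit $E_*=\lim_{L\to\infty}\mathcal P(\xi_L)$ exists. As $N\to\infty$ through even integers, with $A$ ranging over all sets of $N/2$ modes,
\begin{equation}
\frac{\max_A\left(S_A-\E[S_A]\right)}{\sqrt N}\to E_*,\qquad\frac{\min_A\left(S_A-\E[S_A]\right)}{\sqrt N}\to-E_*
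\end{equation}
in mean square. Moreover, $\mathcal P_*\sqrt{2\xi(1)}\leq E_*\leq\mathcal P_*\sqrt{\xi'(1)}$, where $\mathcal P_*=\mathcal P(z^2/2)$ is the Sherrington-Kirkpatrick ground state energy.
\end{proposition}

With the usual numerical value $\mathcal P_*\approx0.7632$, the two bounds are approximately $0.182$ and $0.184$.

The proofs build on several earlier ideas. The squares of the one-dimensional integrals in section~\ref{sec:int} appear in~\cite[appendix~A]{HW22}. We rederive these integrals because their signs are needed. The new step in proposition~\ref{prop1} is to place each term of the orthogonal expansion of $S_A$ in one irreducible representation of $\mathrm O(2N)$, so that the harmonic analysis of~\cite{JC} applies. For polynomial spectral statistics, joint Gaussianity follows from the real second-order freeness of Mingo and Popa~\cite{MP}, and covariances of the same type are known for overlapping Wigner and Wishart matrices~\cite{Borodin,Kargin}. Proposition~\ref{prop3} carries this over to the entropy, whose function $v$ is not smooth at $x=1$. Proposition~\ref{prop4} combines the ground state formula of Auffinger and Chen~\cite{AC} with an interpolation of the kind used by Nourdin, Peccati, and Viens~\cite{NPV} on Wiener space.

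Section~\ref{sec:2} contains the proofs. After the integrals of section~\ref{sec:int}, the four propositions are proved in order in sections~\ref{sec:cov}--\ref{sec:ext}. The rational identities and the summation identities behind proposition~\ref{prop2} are derived in appendices~\ref{app:A} and~\ref{app:B}.

\section{Computation of joint statistics}\label{sec:2}
Sections~\ref{sec:int}--\ref{sec:nested} treat finite systems. Sections~\ref{sec:lim} and~\ref{sec:ext} treat the limit $N\to\infty$.

\subsection{Integrals involving Jacobi polynomials}\label{sec:int}
Let $u-a\geq0$ be even. We denote by $\varphi^a_u$ the positive multiple of the Jacobi polynomial $J^{(a,a)}_{u-a}$ that has unit norm for the weight $(1-x^2)^a$ on $[0,1]$. The classical norm and leading coefficient~\cite{Szego} give
\begin{equation}\label{eq:phi}
\varphi_u^a(x)=\frac{\sqrt{(2u+1)(u-a)!(u+a)!}}{2^au!}J^{(a,a)}_{u-a}(x)=\frac{\sqrt{2u+1}\,(2u)!}{2^uu!}\,\frac{x^{u-a}}{\sqrt{(u-a)!(u+a)!}}+\cdots .
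\end{equation}

\begin{lemma}\label{lem:int}
For $(u,w)\in\mathcal I$,
\begin{equation}\label{eq:vuw}
v^a_{uw}:=\int_0^1v(x)\varphi_u^a(x)\varphi_w^a(x)(1-x^2)^a\dd x=2\sqrt{(2u+1)(2w+1)r_a}\;\frac{\Lambda+a\Delta}{\Delta Z}.
\end{equation}
\end{lemma}

\begin{proof}
Put $j=u-a$, $k=w-a$, and $t=(1+x)/2$. Both $j$ and $k$ are even. Hence we may replace $v$ by $t\ln t$ and integrate over $x\in[-1,1]$. We use
\begin{align*}
J_j^{(a,a)}&=\frac{(j+a)!}{(j+2a)!}\sum_{i=0}^j\frac{(-1)^i(i+j+2a)!}{i!(i+a)!(j-i)!}\,t^i,\\
t^a(1-t)^aJ_k^{(a,a)}&=\frac1{k!}\frac{\mathrm d^k}{\mathrm dt^k}\left(t^{k+a}(1-t)^{k+a}\right),
\end{align*}
and integrate by parts $k$ times. The boundary terms vanish. For $i\leq k-2$, the $k$-th derivative of $t^{i+1}\ln t$ is $(-1)^i(i+1)!(k-i-2)!\,t^{i+1-k}$. The remaining beta integrals give
\begin{equation}\label{eq:sum}
v^a_{uw}=2\sqrt{\frac{(2u+1)(2w+1)}{r_a}}\sum_{i=0}^j(i+1)(i+a+1)\frac{(i+j+2a)!(k-i-2)!}{(j-i)!(i+k+2a+2)!}.
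\end{equation}
Consider the quadratic polynomial
\[
R(z)=\frac1\Delta\left(z(z-1)+\frac{\Lambda-a\Delta}{Z}\big(z(z-1)+\Delta z+\epsilon_u\big)\right).
\]
Direct expansion shows that
\[
(\epsilon_w-\epsilon_z)R(z)-(\epsilon_u-\epsilon_{z-1})R(z+1)=z(z-a),\qquad R(a+1)=\frac{(\epsilon_w-\epsilon_a)(\Lambda+a\Delta)}{\Delta Z}.
\]
By the first identity at $z=i+a+1$, the summand in~\eqref{eq:sum} equals $t_i-t_{i+1}$, where
\[
t_i=\frac{(i+j+2a)!(k-i-1)!}{(j-i)!(i+k+2a+1)!}R(i+a+1),\qquad t_{j+1}=0.
\]
The sum is therefore $t_0=r_aR(a+1)/(\epsilon_w-\epsilon_a)$, which proves~\eqref{eq:vuw}.
\end{proof}

\subsection{Computation of von Neumann entropy covariance}\label{sec:cov}
For a partition $\lambda$ with at most $m$ parts, let
\begin{equation}
\Psi^A_\lambda=\frac{\det\big(\varphi^a_{a+2(\lambda_i+m-i)}(x_j)\big)_{i,j=1}^m}{\det\big(\varphi^a_{a+2(m-i)}(x_j)\big)_{i,j=1}^m}.
\end{equation}
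The denominator is proportional to the Vandermonde determinant in~\eqref{eq:dens}. The $\Psi_\lambda^A$ thus form an orthonormal basis of the square-integrable symmetric functions of $x_1,\dots,x_m$. By the Cauchy-Binet formula,
\begin{equation}\label{eq:tri}
\Psi^A_\lambda=\alpha^A_\lambda\,s_\lambda(x_1^2,\dots,x_m^2)+\text{a combination of the $s_\kappa$ with $\kappa\subsetneq\lambda$},
\end{equation}
where $s_\lambda$ is the Schur polynomial and $\alpha^A_\lambda>0$.

Since $S_A$ is a sum of functions of one variable, $\E[S_A\Psi_\lambda^A]=0$ whenever the two determinants differ in more than one index. Replacing one index $u$ of the denominator by $w$, where $(u,w)\in\mathcal I$, gives the hook
\[
\lambda(u,w)=\left(\frac{w-N+2}2,1^{(N-2-u)/2}\right).
\]
Taking into account the sign from reordering the rows, we obtain the mean square convergent expansion
\begin{equation}\label{eq:exp}
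S_A-\E[S_A]=\sum_{(u,w)\in\mathcal I}(-1)^{(N-u)/2}\,v^a_{uw}\,\Psi^A_{\lambda(u,w)}.
\end{equation}
The same expansion holds for $B$, with $b$ in place of $a$. Neither the hook nor the sign depends on the subsystem. It remains to correlate the two bases.

\begin{lemma}\label{lem:corr}
If $\lambda\neq\nu$, then $\E[\Psi^A_\lambda\Psi^B_\nu]=0$. If $\lambda=\lambda(u,w)$ with $(u,w)\in\mathcal I$, then
\begin{equation}\label{eq:corr}
\E[\Psi^A_\lambda\Psi^B_\lambda]=\sqrt{r_a/r_b}\;\Phi_{uw}(y),\qquad\text{and}\qquad\Phi_{uw}(0,\dots,0)=r_b.
\end{equation}
\end{lemma}

\begin{proof}
For a partition $\mu$ with at most $N$ parts, let $V_{2\mu}$ be the irreducible representation of $\mathrm O(2N)$ labeled by $(2\mu_1,2\mu_2,\dots)$. Write $\nu\cup\nu=(\nu_1,\nu_1,\nu_2,\nu_2,\dots)$. We need two classical facts.
\begin{enumerate}
\item[(i)] For $d\leq N$, the square-integrable functions on the Grassmannian of $d$-dimensional subspaces of $\mathbb R^{2N}$ decompose into the $V_{2\mu}$ such that $\mu$ has at most $d$ parts, each occurring once~\cite{JC}. By Frobenius reciprocity, the vectors of $V_{2\mu}$ fixed by $\mathrm O(d)\times\mathrm O(2N-d)$ form a line for these $\mu$, and are zero otherwise.
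\item[(ii)] The vectors of $V_{2\mu}$ fixed by $\mathrm U(N)$ form a space of dimension at most one, which is zero unless $\mu=\nu\cup\nu$ for some $\nu$. This is the Cartan-Helgason theorem for $\mathrm{SO}(2N)/\mathrm U(N)$~\cite[section~12.3]{GW}. When $\mu_N\neq0$, the restriction of $V_{2\mu}$ to $\mathrm{SO}(2N)$ has two components, with last weight entries $\pm2\mu_N$, and at most one of them has a nonzero fixed vector.
\end{enumerate}

We also use the following observation. Suppose that a function of $B$ is a product whose $j$-th factor is linear in the $k_j\times k_j$ minors of $\Pi_B$. Then it lies in an equivariant image of $\bigotimes_j\left(\wedge^{k_j}\mathbb R^{2N}\otimes\wedge^{k_j}\mathbb R^{2N}\right)$. A weight of $\wedge^k\mathbb R^{2N}$ has at most $k$ nonzero entries, each equal to $\pm1$. Hence the function has a component in $V_{2\mu}$ only if $\mu_1+\dots+\mu_i\leq\sum_j\min(i,k_j)$ for all $i$. In other words, $\mu$ is bounded by the partition with column lengths $k_j$.

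\emph{Step 1: locating $\Psi_\nu^B$.} Fix $\Omega$ and regard $\Psi_\nu^B$ as a function of $B$. It is invariant under the stabilizer $\mathrm U(N)$ of $\Omega$. The uniform measure on $B$ induces the density~\eqref{eq:dens} with $m'$ in place of $m$. In this step all partitions $\kappa,\nu$ have at most $m'$ parts.

Let $\mathcal L_\nu$ be the span of the $\Psi^B_\kappa$ with $\kappa\leq\nu$. By~\eqref{eq:tri} and the usual triangularity of symmetric polynomials, it is also spanned by the products $\prod_je_{\kappa'_j}(x_1^2,\dots,x_{m'}^2)$ with $\kappa\leq\nu$. Here the $e_k$ are the elementary symmetric polynomials and the $\kappa_j'$ are the column lengths of $\kappa$. The function
\[
e_k(x_1^2,\dots,x_{m'}^2)=\tr\left(\wedge^{2k}\Omega\;\wedge^{2k}\Pi_B\right)
\]
is linear in the minors of size $2k$. The observation and fact (ii) therefore give
\[
\mathcal L_\nu\subset\bigoplus_{\kappa\leq\nu}V_{2(\kappa\cup\kappa)}^{\mathrm U(N)}.
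\]
The dimension on the left is the number of $\kappa\leq\nu$, and the dimension on the right is at most that number. So equality holds for every $\nu$. Since $\Psi^B_\nu$ is orthogonal to every $\mathcal L_\kappa$ with $\kappa<\nu$, it lies in $V_{2(\nu\cup\nu)}$. In the same way, $\Psi_\lambda^A$ lies in $V_{2(\lambda\cup\lambda)}$ as a function of $A$.

\emph{Step 2: dependence on the angles.} Now fix $A$. The function $e_k(y)=\tr(\wedge^k\Pi_A\wedge^k\Pi_B)$ is linear in the minors of $\Pi_B$ of size $k$, and is invariant under the stabilizer of $A$. Repeat step~1, with~\eqref{eq:angles} in place of~\eqref{eq:dens} and with fact (i) for $d=2m$ in place of (ii). This shows that $P_\mu(y)$ spans the vectors of $V_{2\mu}$ fixed by this stabilizer, whenever $\mu$ has at most $2m$ parts.

By step~1, the function $(A,B)\mapsto\E[\Psi^A_\lambda\Psi^B_\nu]$ belongs to $V_{2(\lambda\cup\lambda)}\otimes V_{2(\nu\cup\nu)}$. It is invariant under simultaneous orthogonal transformations of $A$ and $B$. By Schur's lemma, it vanishes for $\lambda\neq\nu$. For $\lambda=\nu$, it is a constant multiple of $P_{\lambda\cup\lambda}(y)$.

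\emph{Step 3: the constant.} We use the following projection formula, see~\cite[proposition~A.2]{KFI} or~\cite[equation~(21)]{HKM}. Take a real antisymmetric $2l\times2l$ matrix with eigenvalues $\pm\imath z_1,\dots,\pm\imath z_l$, where the $z_k>0$ are distinct. Compress it to a uniformly random subspace of codimension two. The resulting values $x_1,\dots,x_{l-1}\geq0$ have a density proportional to
\[
\frac{\prod_{i<j}(x_i^2-x_j^2)}{\prod_{i<j}(z_i^2-z_j^2)}\,\det\begin{pmatrix}1\ \cdots\ 1\\ \big((z_k-x_j)_+\big)_{j\leq l-1,\,k\leq l}\end{pmatrix}.
\]
Since $\int_0^zx^d(z-x)\dd x=z^{d+2}/((d+1)(d+2))$, Andr\'eief's identity yields
\[
\E[s_\lambda(x^2)]=s_\lambda(z^2)\prod_{i=1}^{l-1}\frac{(d_i+1)(d_i+2)}{(d_i+2\lambda_i+1)(d_i+2\lambda_i+2)},\qquad d_i=2(l-1-i).
\]
By continuity, this holds for all $z$.

Let $C\supset A$ be a subspace of dimension $2m+D$ with $D$ even, and let $z$ be its values. Conditionally on $z$, the law of $\Omega_C$ is orthogonally invariant. For $\lambda=\lambda(u,w)$, iterating the last identity gives
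\begin{equation}\label{eq:cond}
\E[s_\lambda(x^2)\mid z]=\theta_D\,s_\lambda(z^2),\qquad\theta_D=\frac{(u-a+D)!\,(w-a)!}{(u-a)!\,(w-a+D)!}.
\end{equation}
For a general partition, the same holds with another constant. In particular, conditioning does not raise the degree.

If $A\subset B$, take $C=B$, so that $D=a-b$. The polynomial $\Psi_\lambda^B$ is orthogonal to all symmetric polynomials of lower degree. Hence~\eqref{eq:tri} and~\eqref{eq:cond} give $\E[\Psi_\lambda^A\Psi_\lambda^B]=\theta_{a-b}\,\alpha^A_\lambda/\alpha^B_\lambda$. Here $\alpha^A_\lambda$ is the ratio of the leading coefficients of $\varphi_w^a$ and $\varphi_u^a$. By~\eqref{eq:phi},
\[
\left(\frac{\alpha^A_\lambda}{\alpha^B_\lambda}\right)^2=\frac{(u-a)!(u+a)!(w-b)!(w+b)!}{(w-a)!(w+a)!(u-b)!(u+b)!},\qquad\text{so}\qquad\theta_{a-b}\frac{\alpha^A_\lambda}{\alpha^B_\lambda}=\sqrt{\frac{r_a}{r_b}}.
\]
This is the value at $y=(1,\dots,1)$. It shows that $P_{\lambda\cup\lambda}(1,\dots,1)\neq0$ and proves the first formula in~\eqref{eq:corr}.

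If $A\perp B$, take $C=B^\perp$, so that $D=a+b$. The values $z$ are those of $B$ together with $b$ ones. The extra ones change $s_\lambda$ only by terms of lower degree. Therefore $\Phi_{uw}(0,\dots,0)=\theta_{a+b}/\theta_{a-b}=r_b$.
\end{proof}

Combining~\eqref{eq:exp} with lemma~\ref{lem:corr}, we find
\begin{equation}\label{eq:general}
\Cov[S_A,S_B]=\sum_{(u,w)\in\mathcal I}v^a_{uw}\,v^b_{uw}\sqrt{r_a/r_b}\;\Phi_{uw}(y).
\end{equation}
The correlations in~\eqref{eq:corr} are at most one in absolute value, and the coefficients in~\eqref{eq:exp} are square summable. So the series converges absolutely. Substituting~\eqref{eq:vuw} proves proposition~\ref{prop1}.

\subsection{Computation of covariance of nested subsystems}\label{sec:nested}
Let $A\subset B$ with $m<m'$, so that $a\geq2$. Since $\Lambda+b\Delta=\Lambda+a\Delta-2(m'-m)\Delta$, proposition~\ref{prop1} gives~\eqref{eq:nested} with $Y=Y(N)>0$, where
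\begin{equation}\label{eq:F}
Y(N)=\sum_{u,w}F(u,w),\qquad F(u,w)=4(2u+1)(2w+1)\,r_a\,\frac{\Lambda+a\Delta}{\Delta Z^2}.
\end{equation}
We now fix $a$ and let $N\geq a+1$ be an integer of either parity. The sum in~\eqref{eq:F} is taken over $u=N-2,N-4,\dots\geq0$ and $w=N,N+2,\dots$. The terms with $u<a$ vanish, so $Y(a+1)=0$.

Also $Y(N)\to0$ as $N\to\infty$. Indeed, $0\leq r_a\leq1$ and $Z\geq\Delta^2/2$ imply
\[
0\leq F(u,w)\leq\frac{16(1+a)}{(w-u)^5N},
\]
and at most $d$ pairs have $w-u=d$.

Put $K_j(u,w)=r_a(u,w)/(\epsilon_w-\epsilon_u)^j$. For $p\geq a$, define the single sums
\begin{equation}\label{eq:UL}
\begin{aligned}
\mathsf U_j(p)&=\sum_{w=p+1,p+3,\dots}(2w+1)K_j(p,w),&\mathsf L_j(p)&=\sum_{u=p-1,p-3,\dots\geq0}(2u+1)K_j(u,p),\\
\mathsf U_*(p)&=\sum_{w=p+2,p+4,\dots}(2w+1)K_1(p,w),&\mathsf L_*(p)&=\sum_{u=p-2,p-4,\dots\geq0}(2u+1)K_1(u,p).
\end{aligned}
\end{equation}
The required identities for these sums are proved in appendix~\ref{app:B}.

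Identity~\eqref{eq:WZ} writes $F$ as two telescoping differences plus a remainder $\widetilde F$. Let $\widetilde Y(N)$ be the sum of $\widetilde F$ over the same range as in~\eqref{eq:F}. Summing~\eqref{eq:WZ}, with $G_a(-1)=G_a(0)=0$, and then using~\eqref{eq:B3}, we obtain
\begin{align}\label{eq:YY}
Y(N)&=\frac{2a+1}4\mathsf U_2(N-1)-\frac{2a-1}4\mathsf L_2(N-1)+\widetilde Y(N)\nonumber\\
&=\frac12\mathsf L_2(N-1)+\frac{2a+1}{8(2N-1)}\psi_1(N)+\widetilde Y(N).
\end{align}
By~\eqref{eq:B3}, $\mathsf L_2(N-1)=O(N^{-1}\ln N)$. Hence $\widetilde Y(N)\to0$ as well.

For $p\geq a+1$, comparing the ranges of summation gives
\[
\widetilde Y(p+2)-\widetilde Y(p)=\sum_{w=p+2,p+4,\dots}\widetilde F(p,w)-\sum_{u=p-2,p-4,\dots\geq0}\widetilde F(u,p).
\]
We insert the partial fractions~\eqref{eq:pf1} and~\eqref{eq:pf2}, whose coefficients $\beta_p^\pm$ are defined in~\eqref{eq:beta}. The sums of $K_1(p-1,w)$ and $K_1(u,p+1)$ are $\mathsf U_1(p-1)$ and $\mathsf L_1(p+1)$ with their first terms removed. Write $g_p=(p-a)/(p+a)$, so that $K_1(p-1,p)=g_p/(2p)$, and write $h_p=\psi_0(p+1)-\psi_0(a+1)$. Then~\eqref{eq:B1} and~\eqref{eq:B2} give
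\begin{align*}
&\widetilde Y(p+2)-\widetilde Y(p)\\
&\quad=\frac{\beta^-_{p+1}-\beta^+_{p+1}}2h_{p+1}-\frac{\beta^-_p-\beta^+_p}2h_{p-1}+\frac{\beta^-_{p+1}+\beta^+_p}{2a}+\frac{2p+1}{2\epsilon_p}\left(\frac1{2a}-\frac1{2p+1}\right)\\
&\qquad+(2p+1)\left(\frac{\beta^+_{p+1}g_{p+1}}{2p+2}-\frac{\beta^+_pg_p}{2p}+\frac{(2a-1)g_{p+1}}{4(\epsilon_p-\epsilon_{a-1})^2}+\frac{(2a+1)g_p}{4(\epsilon_p-\epsilon_a)^2}\right).
\end{align*}
By partial fractions in $p$, the terms that do not contain $h_{p\pm1}$ add up to
\[
\frac14\left(\frac1{p^2}+\frac1{(p+1)^2}+\frac1{(p+1)(p+1+a)}-\frac1{p(p-a)}\right).
\]
Since $\beta_p^--\beta_p^+=a/(p^2-a^2)$ and $h_{p-1}=h_p-1/p$, it follows that
\begin{equation}
\widetilde Y(p+2)-\widetilde Y(p)=\frac1{4p^2}+\frac1{4(p+1)^2}+\eta_{p+1}-\eta_p .
\end{equation}
Summing over $p=N,N+2,\dots$ gives
\begin{equation}\label{eq:Yt}
\widetilde Y(N)=-\frac{\psi_1(N)}4+\sum_{p=N}^\infty(-1)^{p-N}\eta_p .
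\end{equation}

At $N=a+1$, both $Y(N)$ and $\mathsf L_2(N-1)$ vanish. So~\eqref{eq:YY} and~\eqref{eq:Yt} force
\[
\sum_{p=a+1}^\infty(-1)^{p-a}\eta_p=-\frac{\psi_1(a+1)}8 .
\]
When $N-a$ is even, this turns the series in~\eqref{eq:Yt} into $-\psi_1(a+1)/8-\sum_{p=a+1}^{N-1}(-1)^{p-a}\eta_p$. Substituting into~\eqref{eq:YY}, with $\mathsf L_2$ from~\eqref{eq:B3}, we arrive at~\eqref{eq:Y}. This proves proposition~\ref{prop2}.

\subsection{Computation of the limiting joint distribution}\label{sec:lim}
From now on, subsystems are sets of modes. Let $\Gamma=\imath\Omega$, so that $\Gamma^2=\mathrm I$ and $\Gamma^T=-\Gamma$. Let $\tau=\tr/(2N)$. For a set $A$ with $f_A=|A|/N\in(0,1/2]$, put
\[
\sigma_A=2\Pi_A-\mathrm I,\qquad D_A=\frac{\Pi_A-f_A\mathrm I}{\sqrt{f_A(1-f_A)}},\qquad\rho_{AB}=\tau(D_AD_B).
\]
Traces of words in $\Gamma$ and these matrices do not change when $O$ is multiplied on the left by $\mathrm{diag}(-1,1,\dots,1)$. Their joint law is therefore the same over $\mathrm O(2N)$ and over $\mathrm{SO}(2N)$. We use two known results.
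\begin{enumerate}
\item[(iii)] If $X$ is a real $\ell$-Lipschitz function on $\mathrm{SO}(2N)$ for the Hilbert-Schmidt norm, then $\mathbb P(|X-\E X|\geq t)\leq2\exp(-cNt^2/\ell^2)$, with an absolute constant $c>0$~\cite[theorem~5.17]{Meckes}. Consequently, if $\ell=\delta\sqrt N$, the $j$-th absolute central moment of $X$ is $O(\delta^j)$. For a family of $O(4^N)$ such functions, $\E\max|X-\E X|^2=O(\delta^2N)$.
\item[(iv)] The matrix $\Gamma$ is asymptotically free, with respect to $\E\tau$, from any finite family of bounded deterministic matrices with a limiting joint distribution~\cite{CS}.
\end{enumerate}
Fix $\varepsilon>0$ and let $f_A,f_B\in[\varepsilon,1/2]$. The matrices $\Gamma$, $D_A$, and $D_B$ are traceless. By (iv), $\E\tau$ of a fixed nonempty word that alternates between $\Gamma$ and the matrices $D_A,D_B$ tends to zero. The standard rule for the product of two alternating centered words~\cite[lecture~5]{NS} gives
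\begin{equation}\label{eq:free}
\E\,\tau\left((D_A\Gamma)^{2k}(\Gamma D_B)^{2l}\right)=\delta_{kl}\,\rho_{AB}^{2k}+o(1).
\end{equation}
Both statements are uniform in $A$ and $B$. Indeed, any sequence of pairs has a subsequence along which $f_A$, $f_B$, and $|A\cap B|/N$ converge, and these three numbers determine the joint distribution of $D_A$ and $D_B$.

We first express the entropy through traces. Let $T_k$ be the Chebyshev polynomials, and let $D=\alpha\Pi_A-\alpha^{-1}(\mathrm I-\Pi_A)$ with $\alpha>0$. Then
\begin{equation}\label{eq:cheb}
\tr(D\Gamma)^{2k}=4\sum_{i=1}^mT_{2k}\left(\frac{\alpha+\alpha^{-1}}2x_i\right)+(2N-4m)\alpha^{-2k}.
\end{equation}
To see this, take an eigenvector $e$ of $\imath\Omega_A$ with eigenvalue $x$, where $|x|<1$ almost surely. The plane spanned by $e$ and $\Gamma e$ is invariant under $\Pi_A$ and $\Gamma$. On it, $D\Gamma$ has determinant $1$ and trace $(\alpha+\alpha^{-1})x$. There are $2m$ such orthogonal planes, and $(D\Gamma)^2=\alpha^{-2}$ on their orthogonal complement. The choices $\alpha=1$ and $\alpha^2=(1-f_A)/f_A$ give $\sigma_A$ and $D_A$.

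For $f\in(0,1/2]$, put $R_f=2\sqrt{f(1-f)}$ and $t=f/(1-f)$. At $x=R_f\cos\phi$ one has $1\pm x=(1-f)|1\pm\sqrt t\,\mathrm e^{\imath\phi}|^2$. Hence
\[
\ln(1-x^2)=\text{const}-2\sum_{k\geq1}\frac{t^k}k\cos2k\phi,\qquad\ln\frac{1+x}{1-x}=4\sum_{j\text{ odd}}\frac{t^{j/2}}j\cos j\phi .
\]
Since $v(x)=-\ln2+\frac12\ln(1-x^2)+\frac x2\ln\frac{1+x}{1-x}$, we obtain
\begin{equation}\label{eq:ck}
v(R_f\cos\phi)=\text{const}+\sum_{k\geq1}c_k(f)\cos2k\phi,\qquad c_k(f)=\frac{1+2k(1-2f)}{k(4k^2-1)}\left(\frac f{1-f}\right)^k.
\end{equation}
In particular, $v(x)=\text{const}+\sum_kT_{2k}(x)/(k(4k^2-1))$ on $[-1,1]$. Let $v_L$ be this series truncated at $k=L$, and let $S_A^L=-\sum_iv_L(x_i)$.

The function $\tr(\sigma_A\Gamma)^{2k}$ is $4k\sqrt{2N}$-Lipschitz in $O$. By~\eqref{eq:cheb}, for every $L\geq0$,
\begin{equation}\label{eq:lip}
S_A-S_A^L\quad\text{is Lipschitz with constant}\quad\sum_{k>L}\frac{\sqrt{2N}}{4k^2-1}=\frac{\sqrt{2N}}{4L+2}.
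\end{equation}
Let $c_k^L(f)$ be the coefficients in~\eqref{eq:ck} with $v_L$ in place of $v$. They are polynomials in $f$ and vanish for $k>L$. Termwise differentiation gives $\sqrt{1-x^2}\,|(v-v_L)'(x)|\leq1/(2L+1)$. As $R_f\leq1$, the $\phi$-derivative of $(v-v_L)(R_f\cos\phi)$ obeys the same bound. Parseval's identity then yields
\begin{equation}\label{eq:pars}
\sum_{k\geq1}2k^2\left(c_k(f)-c_k^L(f)\right)^2\leq\frac1{(2L+1)^2}.
\end{equation}

The next lemma is an approximate Gaussian integration by parts. It holds for all the sets at once.

\begin{lemma}\label{lem:stein}
Fix $L\geq1$ and $\varepsilon>0$. For each $N$, let $\mathcal A$ be a nonempty family of sets of modes with $\varepsilon\leq f_A\leq1/2$. Put
\[
X_A=S_A^L-\E[S_A^L],\qquad C_{AB}=\frac14\sum_{k=1}^Lk\,c_k^L(f_A)\,c_k^L(f_B)\,\rho_{AB}^{2k}.
\]
There are functions $\varrho_A$ and $\Theta_{AB}$ of $O$ such that, for every smooth function $g$ on $\mathbb R^{\mathcal A}$,
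\begin{equation}\label{eq:stein}
\E\left[(X_A+\varrho_A)g(X)\right]=\sum_{B\in\mathcal A}\E\left[\Theta_{AB}\,\partial_Bg(X)\right].
\end{equation}
As $N\to\infty$, they satisfy
\begin{equation}\label{eq:err}
\E\max_{A,B}|\Theta_{AB}-C_{AB}|=o(1),\qquad\max_A\E|\varrho_A|^2=o(1),\qquad\E\max_A|\varrho_A|=o(\sqrt N).
\end{equation}
\end{lemma}

\begin{proof}
Let $M_{Ak}=(D_A\Gamma)^{2k}$ and $H_{Ak}=\tr M_{Ak}$. By~\eqref{eq:cheb},
\begin{equation}\label{eq:XH}
X_A=-\frac14\sum_{k=1}^Lc^L_k(f_A)\left(H_{Ak}-\E H_{Ak}\right).
\end{equation}
We derive the Schwinger-Dyson equation for these traces. Let $E$ run over the matrices $e_ie_j^T-e_je_i^T$ with $i<j$. For any matrices $M$ and $M'$,
\[
\sum_EEME=M^T-(\tr M)\mathrm I,\qquad\sum_E\tr(EM)\tr(EM')=\tr(MM'^T)-\tr(MM').
\]
Let $\nabla_E$ be the derivative at $t=0$ along $O\mapsto\mathrm e^{tE}O$. Then $\nabla_E\Gamma=E\Gamma-\Gamma E$. Since $M_{Bl}^T=(\Gamma D_B)^{2l}$, we have $\nabla_EH_{Bl}=-4l\tr(EM_{Bl})$. With $U_j=(D_A\Gamma)^jD_A$ and $W_j=(D_A\Gamma)^{2k-1-j}$, we also have
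\begin{align*}
\sum_E\nabla_E\tr(EM_{Ak})=\sum_{j=0}^{2k-1}\Big(&\tr(U_j\Gamma)\tr W_j-\tr U_j\tr(\Gamma W_j)\\
&+\tr(U_j^T\Gamma W_j)-\tr\big((U_j\Gamma)^TW_j\big)\Big).
\end{align*}
The first product at $j=2k-1$ equals $2NH_{Ak}$. Denote the sum of all the other terms by $2NQ_{Ak}$.

Let $g$ be a smooth function of the $H_{Bl}$. Invariance of the Haar measure gives $\E\nabla_E(\tr(EM_{Ak})g)=0$. Summing over $E$, we find
\begin{equation}\label{eq:SD}
\E\left[(H_{Ak}+Q_{Ak})g\right]=\sum_{B,l}\E\left[4l\,\tau\left(M_{Ak}M_{Bl}^T-M_{Ak}M_{Bl}\right)\frac{\partial g}{\partial H_{Bl}}\right].
\end{equation}
The choice $g=1$ shows that $\E H_{Ak}+\E Q_{Ak}=0$, so both variables on the left can be centered. The linear combination~\eqref{eq:XH} then gives~\eqref{eq:stein}, with
\begin{align*}
\varrho_A&=-\frac14\sum_kc^L_k(f_A)(Q_{Ak}-\E Q_{Ak}),\\
\Theta_{AB}&=\frac14\sum_{k,l}l\,c_k^L(f_A)\,c_l^L(f_B)\,\tau\left(M_{Ak}M_{Bl}^T-M_{Ak}M_{Bl}\right).
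\end{align*}

Each unnormalized trace that occurs is $O(\sqrt N)$-Lipschitz, and there are $O(4^N)$ of them. We apply (iii) to their real and imaginary parts. It gives $\E\max|\Theta_{AB}-\E\Theta_{AB}|=O(N^{-1/2})$. By~\eqref{eq:free} and the sentence preceding it, $\E\Theta_{AB}=C_{AB}+o(1)$ uniformly. This is the first estimate in~\eqref{eq:err}.

In each product of two traces in $2NQ_{Ak}$, both words are nonempty and alternating. Their means $\mu,\mu'$ are thus $o(N)$, uniformly in $A$. If $\chi,\chi'$ are the centered traces, the product contributes
\[
\frac{\mu\chi'+\mu'\chi+\chi\chi'-\E[\chi\chi']}{2N}
\]
to $Q_{Ak}-\E Q_{Ak}$, up to sign. By (iii), this has second moment $o(1)$, and the expected maximum of its absolute value over $A$ is $o(\sqrt N)+O(1)$. A single trace contributes $\chi/(2N)$, which obeys the same bounds. This proves the other two estimates.
\end{proof}

To prove proposition~\ref{prop3}, apply the lemma to $\mathcal A=\{A_1,\dots,A_l\}$. The numbers $C_{A_iA_j}$ converge to limits $C^L_{ij}$. The choice $g=X_{A_j}$ gives $\E[X_{A_i}X_{A_j}]\to C^L_{ij}$. For real $t_1,\dots,t_l$, let $\chi_N$ be the characteristic function of $\sum_it_iX_{A_i}$. The choice $g=\exp(\imath s\sum_it_iX_{A_i})$ gives
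\[
\chi_N'(s)=-s\,\chi_N(s)\sum_{i,j}t_it_jC^L_{ij}+o(1),
\]
uniformly for bounded $s$. Hence $(X_{A_i})$ converges to the centered Gaussian vector with covariance $C^L$.

By~\eqref{eq:lip} and (iii), the variance of $S_{A_i}-S^L_{A_i}$ is $O(L^{-2})$, uniformly in $N$. By~\eqref{eq:pars} and $|\rho_{AB}|\leq1$, as $L\to\infty$,
\[
C^L_{ij}\to\frac14\sum_{k\geq1}k\,c_k(f_i)\,c_k(f_j)\left(\frac{(q_{ij}-f_if_j)^2}{f_i(1-f_i)f_j(1-f_j)}\right)^k.
\]
By~\eqref{eq:ck}, this is the right-hand side of~\eqref{eq:limcov}. Letting first $N\to\infty$ and then $L\to\infty$ proves proposition~\ref{prop3}.

\subsection{Computation of the extreme entropies}\label{sec:ext}
Let $N$ be even and let $\mathcal A$ consist of all sets of $N/2$ modes. Fix $L\geq1$. Now $D_A=\sigma_A$ and $C_{AB}=\xi_L(\tau(\sigma_A\sigma_B))$.

Identify all subsets of $\{1,\dots,N\}$ with spin configurations in $\{\pm1\}^N$. Then $\tau(\sigma_A\sigma_B)$ is their normalized overlap. Let $\mathcal G$ be the centered Gaussian field on $\{\pm1\}^N$ with covariance $\xi_L(\tau(\sigma_A\sigma_B))$, independent of $O$. The field $\sqrt N\mathcal G$ is a mixed $p$-spin Hamiltonian without external field. The theorem of Auffinger and Chen~\cite{AC} states that
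\begin{equation}\label{eq:AC}
\lim_{N\to\infty}N^{-1/2}\,\E\max_{\{\pm1\}^N}\mathcal G=\mathcal P(\xi_L).
\end{equation}

The same limit holds for the maximum over $\mathcal A$. Indeed, $\mathcal A$ occupies at least a fraction $1/(N+1)$ of the group $\{\pm1\}^N$. After $N(N+1)$ independent uniform translations of $\mathcal A$, the expected number of uncovered points is at most $2^N\mathrm e^{-N}<1$. So some $N(N+1)$ translates cover the group. The maximum of $\mathcal G$ has the same law on each translate. By Gaussian concentration, it is sub-Gaussian about its mean with variance parameter $\xi_L(1)$. The expected maxima over $\mathcal A$ and over the group therefore differ by $O(\sqrt{\ln N})$.

We next compare $X$ with $\mathcal G$ on $\mathcal A$. For $\beta>0$, let $g(x)=\beta^{-1}\ln\sum_{A\in\mathcal A}\mathrm e^{\beta x_A}$. Then
\[
0\leq g(x)-\max_Ax_A\leq\frac{N\ln2}\beta,\qquad\sum_A|\partial_Ag|=1,\qquad\sum_{A,B}|\partial_A\partial_Bg|\leq2\beta .
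\]
Evaluate $g$ and its derivatives at $\sqrt tX+\sqrt{1-t}\,\mathcal G$, where $0<t<1$. Lemma~\ref{lem:stein} and Gaussian integration by parts give
\[
\frac{\mathrm d}{\mathrm dt}\E[g]=\frac12\sum_{A,B}\E\left[(\Theta_{AB}-C_{AB})\partial_A\partial_Bg\right]-\frac1{2\sqrt t}\sum_A\E[\varrho_A\partial_Ag].
\]
Integrating over $t$, we obtain
\[
\left|\E\max_{\mathcal A}X-\E\max_{\mathcal A}\mathcal G\right|\leq\frac{N\ln2}\beta+\beta\,\E\max_{A,B}|\Theta_{AB}-C_{AB}|+\E\max_A|\varrho_A|.
\]
Take $\beta=\beta_0\sqrt N$, let $N\to\infty$, and then let $\beta_0\to\infty$. By~\eqref{eq:err} and~\eqref{eq:AC}, $N^{-1/2}\E\max_{\mathcal A}X\to\mathcal P(\xi_L)$.

By~\eqref{eq:lip} and (iii), replacing $X_A$ by $S_A-\E[S_A]$ changes the expected maximum by at most $C\sqrt N/L$, with an absolute constant $C$. The upper and lower limits of $N^{-1/2}\E\max_A(S_A-\E[S_A])$ thus lie within $C/L$ of $\mathcal P(\xi_L)$ for every $L$. Hence they coincide, and $\mathcal P(\xi_L)$ converges to their common value $E_*$.

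By~\eqref{eq:lip} with $L=0$, the function $\max_AS_A$ is $O(\sqrt N)$-Lipschitz. Its variance is therefore bounded, which gives convergence in mean square. The field $-X$ satisfies~\eqref{eq:stein} with $-\varrho_A$ and the same $\Theta_{AB}$, so the same argument handles the minimum.

Finally, $1-z^2\leq1-z^{2k}\leq k(1-z^2)$ for $|z|\leq1$, whence
\[
2\xi_L(1)\,\frac{1-z^2}2\leq\xi_L(1)-\xi_L(z)\leq\xi_L'(1)\,\frac{1-z^2}2 .
\]
The Sudakov-Fernique inequality and~\eqref{eq:AC}, applied also to $z^2/2$, give $\mathcal P_*\sqrt{2\xi_L(1)}\leq\mathcal P(\xi_L)\leq\mathcal P_*\sqrt{\xi_L'(1)}$. Letting $L\to\infty$ proves proposition~\ref{prop4}.

\section{Conclusion}
We have extended the exact entropy variance of random pure fermionic Gaussian states to the exact covariance of any two subsystems. The entropy expands over hook partitions only, and each hook belongs to one irreducible representation of $\mathrm O(2N)$. This separates the dependence on the principal angles from the one-dimensional integrals. Formula~\eqref{eq:general} also holds for the R\'enyi entropies and the capacity, with $v$ replaced by the corresponding function. We reduced the series to a single finite sum for nested subsystems only, and the limit theorems for sets of modes come without a rate. Such reductions for other pairs, rates of convergence, and the ensemble with a fixed particle number are not treated here.

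\appendix
\numberwithin{equation}{section}

\section{Representations of the summand for nested subsystems}\label{app:A}
The identities in this appendix are identities of rational functions. Put $X=\epsilon_u-\epsilon_{a-1}$, $W=\epsilon_w-\epsilon_a$, and $\theta=W-X=\Delta-2a$. Then
\[
Z=\theta(\Delta+2a-2)-4X=\theta(\Delta+2a+2)-4W=\theta^2+2(2a-1)W-2(2a+1)X.
\]
From $G_a(p-1)/G_a(p)=(p-a)/(p+a)$, one finds
\begin{align*}
\frac{K_2(u+1,w)-K_2(u-1,w)}{(2u+1)r_a}&=\frac{4(\Delta+2a-1)}{Z^2}+\frac{2a(\Delta+2a-2)^2}{XZ^2},\\
\frac{K_2(u,w+1)-K_2(u,w-1)}{(2w+1)r_a}&=-\frac{4(\Delta+2a+1)}{Z^2}-\frac{2a(\Delta+2a+2)^2}{WZ^2}.
\end{align*}
Add these with the weights $(2a+1)/4$ and $(2a-1)/4$. By the above expressions for $Z$, the result is
\[
\frac{2\Delta+4a}{Z^2}+\frac a{2\theta^2}\left(\frac{2a+1}X-\frac{2a-1}W+\frac8Z\right)=\frac{2\Delta+4a}{Z^2}+\frac{a(\Lambda+2a\Delta+2a^2-2)}{2XWZ}.
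\]
On the other hand, $4(\Lambda+a\Delta)/(\Delta Z^2)=(2\Delta+4a)/Z^2-2/(\Delta Z)$. The summand~\eqref{eq:F} therefore satisfies
\begin{align}\label{eq:WZ}
F(u,w)={}&\frac{2a+1}4(2w+1)\big(K_2(u+1,w)-K_2(u-1,w)\big)\nonumber\\
&+\frac{2a-1}4(2u+1)\big(K_2(u,w+1)-K_2(u,w-1)\big)+\widetilde F(u,w),
\end{align}
where
\begin{equation}
\widetilde F(u,w)=-\frac{(2u+1)(2w+1)}Z\left(\frac{2r_a}\Delta+\frac{a(\Lambda+2a\Delta+2a^2-2)}2\,\frac{G_{a-1}(u)}{G_{a+1}(w)}\right).
\end{equation}
Here we used $r_a/(XW)=G_{a-1}(u)/G_{a+1}(w)$. In this form $\widetilde F$ is regular at $u=a-1$, where it need not vanish.

Next, $Z=(\epsilon_w-\epsilon_{u+1})(\epsilon_w-\epsilon_{u-1})=(\epsilon_{w+1}-\epsilon_u)(\epsilon_{w-1}-\epsilon_u)$. Let
\begin{equation}\label{eq:beta}
\beta_p^\pm=-\frac{p^2\pm ap+a^2}{2p(p^2-a^2)}.
\end{equation}
Expand $\widetilde F/((2u+1)(2w+1)r_a)$ in partial fractions, first in $\epsilon_w$ and then in $\epsilon_u$. This gives, respectively,
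\begin{align}
\frac{\widetilde F(p,w)}{2w+1}={}&\frac{2p+1}{2\epsilon_p}K_1(p,w)+\beta^-_{p+1}K_1(p+1,w)+\beta^+_pK_1(p-1,w)\nonumber\\
&+\frac{a(2a-1)(2p+1)}{2(\epsilon_p-\epsilon_{a-1})^2}\,\frac{G_a(p)}{G_{a+1}(w)},\label{eq:pf1}\\
\frac{\widetilde F(u,p)}{2u+1}={}&\frac{2p+1}{2\epsilon_p}K_1(u,p)+\beta^-_pK_1(u,p-1)+\beta^+_{p+1}K_1(u,p+1)\nonumber\\
&-\frac{a(2a+1)(2p+1)}{2(\epsilon_p-\epsilon_a)^2}\,\frac{G_{a-1}(u)}{G_a(p)}.\label{eq:pf2}
\end{align}
All terms are regular for $p\geq a+1$, $w\geq p+2$, and $0\leq u\leq p-2$.

\section{List of summation identities}\label{app:B}
Let $1\leq a\leq p$ be integers, and let $h_p=\psi_0(p+1)-\psi_0(a+1)$. With the notation~\eqref{eq:UL},
\begin{gather}
\sum_{u=p-1,p-3,\dots\geq0}(2u+1)G_{a-1}(u)=\frac{G_a(p)}{2a},\qquad\sum_{w=p+1,p+3,\dots}\frac{2w+1}{G_{a+1}(w)}=\frac1{2aG_a(p)},\label{eq:B1}\\
\mathsf L_1(p)=\frac{h_p}2,\qquad\mathsf U_1(p)=\frac{h_p}2+\frac1{2a},\qquad\mathsf U_*(p)-\mathsf L_*(p)=\frac1{2a}-\frac1{2p+1},\label{eq:B2}\\
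\mathsf L_2(p)=\sum_{c=a}^{p-1}\frac{\psi_0(p+1)-\psi_0(c+1)}{2(p-c)(p+c+1)},\qquad\mathsf U_2(p)-\mathsf L_2(p)=\frac{\psi_1(p+1)}{2(2p+1)}.\label{eq:B3}
\end{gather}

The sums in~\eqref{eq:B1} telescope, because
\[
G_a(u+1)-G_a(u-1)=2a(2u+1)G_{a-1}(u),\qquad\frac1{G_a(w-1)}-\frac1{G_a(w+1)}=\frac{2a(2w+1)}{G_{a+1}(w)}.
\]

For the other identities, we fix $p$ and vary the parameter $a$, using
\begin{equation}\label{eq:step}
r_c(u,w)-r_{c+1}(u,w)=(\epsilon_w-\epsilon_u)\frac{G_c(u)}{G_{c+1}(w)}.
\end{equation}
Let $1\leq c\leq p$. By~\eqref{eq:step} and~\eqref{eq:B1}, raising the parameter from $c$ to $c+1$ lowers $\mathsf U_1$ by $1/(2c)$ and lowers $\mathsf U_*$ by $1/(2c)-1/(p+c+1)$. Both sums vanish at the parameter $p+1$. Similarly, for $0\leq c\leq p-1$, it lowers $\mathsf L_1$ by $1/(2c+2)$ and lowers $\mathsf L_*$ by $1/(2c+2)-1/(p+c+1)$. These two sums vanish at the parameter $p$. Adding the decrements gives~\eqref{eq:B2}, and shows that the formula for $\mathsf L_1$ also holds at $a=0$.

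Let $0\leq c\leq p-1$, and indicate the parameter by a superscript. By~\eqref{eq:step},
\[
\mathsf U_2^{(c)}-\mathsf U_2^{(c+1)}=\frac{\mathsf U_1^{(c+1)}}{\epsilon_p-\epsilon_c},\qquad\mathsf L_2^{(c)}-\mathsf L_2^{(c+1)}=\frac{\mathsf L_1^{(c)}}{\epsilon_p-\epsilon_c}.
\]
Both numerators equal $(\psi_0(p+1)-\psi_0(c+1))/2$. Since $\mathsf L_2^{(p)}=0$, this proves the first identity in~\eqref{eq:B3}. It also shows that $\mathsf U_2-\mathsf L_2$ does not depend on the parameter, so we may evaluate it at $a=0$. There we use
\[
\frac{(2p+1)(2w+1)}{(\epsilon_w-\epsilon_p)^2}=\frac1{(w-p)^2}-\frac1{(w+p+1)^2}
\]
and the same identity with $u$ in place of $w$. They give
\[
(2p+1)(\mathsf U_2-\mathsf L_2)=\sum_{d>p}\frac1{d^2}-2\sum_{d>p}\frac1{(2d)^2}=\frac{\psi_1(p+1)}2,
\]
which is the second identity in~\eqref{eq:B3}.

\end{document}
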